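# Route Changes Alone Degrade the Worst-Case Convergence Exponent of UAV-Enabled Federated Learning on Smooth Convex Interpolating Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server carried by an unmanned aerial vehicle (UAV) can update the global model at every stop, so its route becomes part of the learning algorithm. We ask how much the route can affect the final model when every device is served exactly once per tour. We assume $L$-smooth convex local losses with a common minimizer, error-free aggregation, $q\ge4$ stops per tour and a constant learning rate $\lambda\le 1/L$. Let $h=\lambda Lq$, and let $\theta$ be the exponent of the worst-case loss $n^{-\theta}$ after $n$ tours. We prove that
$$1/\theta-1=\Theta(\min\{h^2,h\})$$
with absolute constants. This holds for all such $h$ when the UAV waits for fresh gradients, and for $h\le1/8$ under the asynchronous protocol of Zhai, Yuan, Wang and Yang. The lower bounds use least-squares losses in dimension $O(\log n)$. For projections onto $M$ convex sets, each used once per tour, the exponent is $\Theta(1/M)$, and even subspaces can leave a constant loss after exponentially many tours. For fixed $q$, the best constant learning rate gives a worst-case loss of order $\sqrt{\log n}/n$ under both protocols, whereas synchronous aggregation attains order $1/n$.

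## I. Introduction

In federated learning (FL) over a wide area, a UAV can act as a parameter server (UAV-PS) and approach devices whose channels to a fixed server are poor. A synchronous UAV-PS collects gradients during a whole tour and then makes one update [2]. Zhai, Yuan, Wang and Yang [1] describe two ways to update at every stop. In the first, the UAV-PS broadcasts the model, hovers while the nearby devices compute, and collects their gradients. In the second, called UAV-enabled asynchronous FL (UAV-AFL), it collects previously computed gradients, updates the model, broadcasts it and flies on.

To control asynchrony, the authors of [1] require every device to be served within every $S$ slots. They bound the loss of the final model for a strongly convex objective and optimize the route against this bound. The bound has a nonvanishing error floor, and it does not distinguish between orders that serve equally many devices over equally good channels. This leaves a basic question open. If all devices are served often and equally, can the order of the visits change the rate of learning?

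Earlier results suggest a small effect. With fresh gradients, the scheme is an incremental gradient method. Cai and Diakonikolas [3] and Liu and Zhou [4] showed that its last iterate nearly matches the guarantees for the averaged iterate. In our notation, when the losses have a common minimizer, the bound in [3] has exponent $1-O(h^2)$, and tuning the learning rate leaves a factor $\sqrt{\log n}$. A similar dependence of the exponent on the learning rate appeared in an analysis of independent sampling [5], where near-optimal rates were later proved [6]. Such upper bounds therefore do not show that the exponent really deteriorates.

With exact local training on linear models, the scheme becomes a product of projections, as in the block Kaczmarz method and continual linear regression [7]. For a fixed cyclic order of $M$ subspaces, the loss after $n$ cycles is $O(M^2/n)$ [8]. Sakai [9] proved norm convergence whenever the gaps between visits are bounded. The negative results that we know of let the number of tasks grow with the horizon [7] or use unbounded gaps [10], [11].

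In this paper, we show that the order alone changes the exponent, and we determine the size of the change. All results concern the worst-case loss of the final model, with smooth convex losses, a common minimizer and error-free aggregation. The contributions are as follows.

- For both protocols, we construct routes that serve every device once per tour and reduce the exponent to at most $1-c\min\{h^2,1\}$. With fresh gradients and large $h$, three distinct tours suffice to reduce it to $O(1/h)$.
- We prove guarantees that match these constructions up to absolute constants in $1/\theta-1$. They cover every $\lambda\le1/L$ for fresh gradients, and $h\le 1/8$ for UAV-AFL.
- We deduce that projection methods with gaps of at most $S$ have worst-case exponent $\Theta(1/S)$. We also show that the factor $\sqrt{\log n}$ is necessary for constant learning rates when the order may change between tours.

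*Notations:* We write $\|\cdot\|$ for the Euclidean norm and $\mathrm i$ for the imaginary unit, and we identify $\mathbb C$ with $\mathbb R^2$. The symbols $c$, $C$ and $n_0$ denote positive absolute constants whose values may change. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

## II. System Model

### A. Federated Learning System

There are $M$ devices with local losses $f_m:\mathbb R^d\to\mathbb R$. The learning task is
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1M\sum_{m=1}^M f_m(x).$$

### B. UAV Service Model

In slot $k=0,1,\dots$, the UAV-PS serves a group $\mathcal M_k$ of devices. All groups have the same size $B$. The slots are divided into consecutive *rounds* of $q$ slots.

A round is a *tour* if it serves every device exactly once, in which case $M=qB$. The grouping and the order may change between tours. Every sequence of tours satisfies the staleness constraint of [1] with $S=2q-1$. Unless stated otherwise, all rounds are tours.

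We assume that the average gradient of a group is received without error. Progress is measured in rounds, and flight times between stops are not modeled.

## III. Learning Protocols

The UAV-PS updates the model by
$$x(k+1)=x(k)-\frac{\lambda}{B}\sum_{m\in\mathcal M_k}\nabla f_m\big(z_m(k)\big).\tag{1}$$
The two protocols differ in the evaluation point $z_m(k)$.

- *Hovering:* The devices compute at the current model, so $z_m(k)=x(k)$.
- *UAV-AFL:* Device $m$ computes at the model it received at its previous visit. Thus $z_m(k)=x(k'+1)$, where $k'<k$ is the last slot with $m\in\mathcal M_{k'}$. At its first visit, $z_m(k)=x(0)$.

We write $x_n=x(nq)$ for the model after $n$ rounds.

**Remark 1.** Hovering with $B=1$ is the incremental gradient method with arbitrary permutations. If $f_m=\frac12\operatorname{dist}(\cdot,\mathcal C_m)^2$ for a closed convex set $\mathcal C_m$, then $f_m$ is convex and $1$-smooth. A step with $\lambda=1$ is then the projection onto $\mathcal C_m$.

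## IV. Convergence Analysis

### A. Assumptions

**Assumption 1 (Smooth convex losses).** Each $f_m$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation).** The losses have a common minimizer $x^\star$. We normalize $f_m(x^\star)=0$ and let $D\ge\|x_0-x^\star\|$.

No strong convexity or bound on gradient dissimilarity is assumed. Put
$$h=\lambda Lq .$$
For a given protocol and given $q$ and $h$, let $\mathcal E(n)$ be the supremum of $F(x_n)/(LD^2)$ over dimensions, group sizes, losses, initial points and sequences of tours. The *convergence exponent* is
$$\theta=\liminf_{n\to\infty}\frac{-\ln\mathcal E(n)}{\ln n}.$$

### B. Guarantees for Every Route

**Proposition 1.** *Under Assumptions 1 and 2, the following bounds hold for all $n\ge1$.*

*(a) Consider hovering with $\lambda L\le1$. Suppose that each round serves every device at least once and at most $R$ times. With $P=R+4\sqrt R+4h$,*
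$$F(x_n)\le \frac{2P(R+h^2)}{h}\,\frac{LD^2}{n^{1/P}}.$$

*(b) Consider either protocol with $h\le1/8$. For every sequence of tours,*
$$F(x_n)\le\frac{4LD^2}{h\,n^{1-48h^2}}.$$

*Proof:* See Appendix A. ∎

For hovering, part (b) is essentially known from [3], [4]. The proof of both parts compares the iterates with earlier iterates, following Shamir and Zhang [12]. In part (a), Hardy's inequality makes $P$ linear in $h$, which is the correct order.

## V. Worst-Case Routes and Learning-Rate Design

### A. Routes That Slow Down Learning

We call an instance *least-squares* if each $f_m$ is a positive semidefinite quadratic form. Such an instance satisfies Assumption 2 with $x^\star=0$.

Both constructions use the same mechanism. During a tour, the model traces a small loop in directions of high curvature. The loop exerts a force on the directions of low curvature, and this force depends on the order of the visits. Suitably timed route changes move the remaining error into successively steeper directions, where it causes a larger loss.

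**Proposition 2.** *Consider hovering with $\lambda L\le1$, one device per slot ($M=q$), and $h\ge41$. For every $n\ge n_0$, there are an $L$-smooth least-squares instance of dimension $O(\log n)$ and a sequence of tours such that*
$$F(x_n)\ge cLD^2\,n^{-C/h}.$$
*The sequence uses only three distinct tours, and each $f_m$ is $L/2$ times the squared distance to a subspace.*

*Proof:* See Appendix B. ∎

The devices in this instance form two clusters, and the three tours differ only in the direction in which each cluster is traversed. The rotation produced by a loop of projections is Pancharatnam's geometric phase [13], and related loops appear in [8]. Passing a vector along a chain of orthogonal directions is an idea from [10], [11]. Here it is carried out while every subspace is used in every tour.

**Proposition 3.** *Consider either protocol with $q\ge4$ and $h>0$. For every $n\ge n_0$, there are an $L$-smooth least-squares instance of dimension $O(\log n)$ and a sequence of tours, with $O(\log n)$ route changes, such that*
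$$F(x_n)\ge cLD^2\min\Big\{1,\ \frac{n^{-1+c\min\{h^2,1\}}}{h}\Big\}.$$
*The number of devices is bounded in terms of $q$ and $h$ alone. The same lower bound holds with one device per slot whenever $M=q\ge n^2$.*

*Proof:* See Appendix C. ∎

### B. The Convergence Exponent

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $q\ge4$ and $0<\lambda L\le1$. For hovering,*
$$c\min\{h^2,h\}\ \le\ \frac1\theta-1\ \le\ C\min\{h^2,h\}.\tag{2}$$
*For UAV-AFL, (2) holds when $h\le1/8$. The left inequality already holds for least-squares instances in which the number of devices does not grow with $n$.*

*Proof:* For $h\le1/8$, Proposition 1(b) gives $1/\theta-1\le192h^2$. For hovering with $h>1/8$, Proposition 1(a) with $R=1$ gives $1/\theta-1\le4+4h$. These prove the right inequality.

Let $C_2$ be the constant in the exponent of Proposition 2, and put $h_1=\max\{41,2C_2\}$. For $h\ge h_1$, that proposition gives $1/\theta-1\ge h/(2C_2)$. For $h<h_1$, Proposition 3 gives $1/\theta-1\ge1-\theta\ge c\min\{h^2,1\}$. These prove the left inequality. ∎

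**Corollary 1 (Projection methods).** *Let $\mathcal C_1,\dots,\mathcal C_M$ be closed convex sets with a common point within distance $D$ of $x_0$. Put $\Delta(x)=\frac1M\sum_m\operatorname{dist}(x,\mathcal C_m)^2$.*

*(a) If each tour projects once onto each set, then*
$$\Delta(x_n)\le CM^2D^2n^{-1/(4M+5)}.$$
*For $M\ge41$ and $n\ge n_0$, some subspaces and tours give $\Delta(x_n)\ge cD^2n^{-C/M}$.*

*(b) If every set is used in every $S$ consecutive steps, then $\Delta\le CS^2D^2n^{-1/(9S)}$ after $nS$ steps. For $S\ge81$, no bound valid for all such sets and schedules has an exponent larger than $C/S$.*

*Proof:* By Remark 1, we may take $L=\lambda=1$. For (a), use Proposition 1(a) with $R=1$ and $h=M$, together with Proposition 2. For (b), use Proposition 1(a) with $q=R=h=S$. Tours of $M=\lfloor(S+1)/2\rfloor$ subspaces have gaps of at most $S$, so the lower bound in (a) applies. ∎

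In particular, the loss can be at least $cD^2$ after $2^M$ tours. For large $M$ and $\epsilon\le1/M$, the number of tours after which $\Delta\le\epsilon D^2$ is guaranteed is $(1/\epsilon)^{\Theta(M)}$. A fixed cyclic order of subspaces needs only $O(M^2/\epsilon)$ tours [8].

### C. The Best Constant Learning Rate

**Corollary 2.** *Fix $q\ge4$. Under Assumptions 1 and 2, for either protocol and all sufficiently large $n$,*
$$\inf_{0<\lambda\le1/L}\mathcal E(n)=\Theta\Big(\frac{\sqrt{\ln n}}{n}\Big).$$
*The same holds for hovering with one device per slot, for all $n\ge n_0$ and $M\ge n^2$.*

*Proof:* For the upper bound, take $h=1/(8\sqrt{\ln n})$ in Proposition 1(b).

For the lower bound with $h\le1$, put $t=h\sqrt{\ln n}$ in Proposition 3. Then
$$\frac{n^{-1+ch^2}}{h}=\frac{\sqrt{\ln n}}{n}\cdot\frac{e^{ct^2}}{t},$$
and the last factor is bounded away from zero. For $1<h\le q$, Proposition 3 gives $cn^{-1+c}/q$, which suffices when $q$ is fixed. For hovering with $M=q\ge n^2$, use Proposition 3 when $h<h_1$, and the bound $cn^{-1/2}$ from Proposition 2 when $h\ge h_1$. ∎

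**Remark 2.** A synchronous UAV-PS performs one gradient descent step per tour. With step size $1/L$, it achieves $F(x_n)\le LD^2/(2n)$ on every route. At a constant learning rate, updating at every stop therefore has a strictly worse guarantee per tour.

**Remark 3.** The unfavorable routes are adapted to the losses and to the horizon, so these results do not contradict the gains observed in [1]. Our constants are not optimized, and the constant in the exponent of Proposition 2 is large. The effect is also specific to the final model. In the settings of Proposition 1, Appendix A bounds $\sum_j F(x_j)$ independently of $n$, so averaging the models restores exponent one.

## VI. Conclusions

For smooth convex losses with a common minimizer, bounded staleness and equal participation do not secure a rate of order $1/n$ for the final model. The order of the visits changes the worst-case exponent. We determined $1/\theta-1$ up to absolute constants for hovering with $\lambda L\le1$ and for UAV-AFL with $h\le1/8$. For projection methods, the resulting slowdown is exponential in the number of sets. The exact constants and the additional effect of channel noise remain open.

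## Appendix A: Proof of Proposition 1

In all appendices, we rescale the losses so that $L=1$ and $h=\lambda q$. We use the standard inequality
$$f_m(z')\ge f_m(z)+\langle\nabla f_m(z),z'-z\rangle+\tfrac12\|\nabla f_m(z')-\nabla f_m(z)\|^2\tag{3}$$
and its consequence $\|\nabla f_m\|^2\le2f_m$.

**Lemma 1.** *Let $R\ge1$, $\rho\ge0$ and $P=R+2\rho$. Let $e_1,\dots,e_n\ge0$ and $E_r=\sum_{i\le r}e_i$. Suppose that*
$$E_r\le Rre_r+\rho\sqrt{e_r}\sum_{i\le r}\sqrt{e_i}\qquad(1\le r\le n).$$
*Then $e_1\le2Pn^{-1/P}E_n$.*

*Proof:* Hardy's inequality [14] states that $\sum_{j\le r}\big(\frac1j\sum_{i\le j}\sqrt{e_i}\big)^2\le4E_r$. Put $G_r=\sum_{j\le r}E_j/j$. The hypothesis and the Cauchy–Schwarz inequality give $G_r\le PE_r$. Hence
$$G_{r-1}=G_r-\frac{E_r}{r}\le\Big(1-\frac1{Pr}\Big)G_r.$$
Since $\sum_{r=2}^n1/r\ge\ln(n/2)$, we obtain $e_1=G_1\le(2/n)^{1/P}PE_n$. ∎

*Part (a).* Round $j$ leads from $x_j$ to $x_{j+1}$. Let $e_j$ be the average of $f_m(x(k))$ over its $qB$ visits. The mean squared gradient norm over these visits is at most $2e_j$. The path of the model during the round therefore has length at most $h\sqrt{2e_j}$.

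Fix points $z$ and $\tilde z_m$, and write $g_m=\nabla f_m(x(k))$ and $\tilde g_m=\nabla f_m(\tilde z_m)$. Using $\lambda\le1$ and then (3), we get
$$
\begin{aligned}
&\tfrac12\|x(k+1)-z\|^2-\tfrac12\|x(k)-z\|^2\\
&\quad\le\frac\lambda B\sum_{m\in\mathcal M_k}\Big[\langle g_m,z-x(k)\rangle+\tfrac12\|g_m\|^2\Big]\\
&\quad\le\frac\lambda B\sum_{m\in\mathcal M_k}\Big[f_m(\tilde z_m)-f_m(x(k))+\langle g_m,\tilde g_m+z-\tilde z_m\rangle\Big].
\end{aligned}\tag{4}
$$
Taking $z=\tilde z_m=x^\star$ gives $\sum_je_j\le D^2/(2h)$.

Next take $z=x_l$, and let $\tilde z_m$ be the model at the first visit to device $m$ in round $l$. Each device occurs at most $R$ times in any round. Averaged over the visits of a round, $f_m(\tilde z_m)$ is therefore at most $Re_l$, and $\|\tilde g_m\|^2$ is at most $2Re_l$. Also $\|z-\tilde z_m\|\le h\sqrt{2e_l}$. Summing (4) over rounds $l,\dots,n-1$ yields
$$\sum_{j=l}^{n-1}e_j\le R(n-l)e_l+2(\sqrt R+h)\sqrt{e_l}\sum_{j=l}^{n-1}\sqrt{e_j}.$$
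Lemma 1, applied in reverse order, gives $e_{n-1}\le PD^2n^{-1/P}/h$.

Finally, smoothness and $\|\nabla f_m\|^2\le2f_m$ imply $f_m(x)\le2f_m(z)+\|x-z\|^2$. Apply this at one visit per device and use $qB\le RM$. The result is $F(x_{j+1})\le2(R+h^2)e_j$, which proves part (a).

*Part (b).* Put $F_j=F(x_j)$. Let $\gamma_{j+1}$ be the mean squared norm of the gradients used in round $j$, and put $\gamma_0=0$. Under either protocol, these gradients are evaluated within distance $h(\sqrt{\gamma_j}+\sqrt{\gamma_{j+1}})$ of $x_{j+1}$. Moreover, $x_j-x_{j+1}$ is $h$ times their average. Convexity and smoothness give, for every $z$,
$$
\begin{aligned}
\tfrac12\|x_{j+1}-z\|^2-\tfrac12\|x_j-z\|^2&\le\langle x_j-x_{j+1},z-x_{j+1}\rangle\\
&\le h\big[F(z)-F_{j+1}+h^2(\gamma_j+\gamma_{j+1})\big].
\end{aligned}\tag{5}
$$

The Lipschitz property gives $\sqrt{\gamma_{j+1}}\le\sqrt{2F_{j+1}}+h(\sqrt{\gamma_j}+\sqrt{\gamma_{j+1}})$. As $h\le1/4$, it follows that $\gamma_{j+1}\le\frac{16}3F_{j+1}+\frac13\gamma_j$. With $\Phi_l=\sum_{j=l+1}^nF_j$, summation gives
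$$\sum_{j=l+1}^n\gamma_j\le8\Phi_l+\gamma_l/2.\tag{6}$$
Summing (5) and inserting (6), we obtain
$$\frac{\|x_n-z\|^2-\|x_l-z\|^2}{2h}\le(n-l)F(z)-(1-16h^2)\Phi_l+2h^2\gamma_l.\tag{7}$$

Define $e_j=F_j+4h^2\gamma_j$ and $P=(1+32h^2)/(1-16h^2)\le2$. For $l<n$, (6) and (7) with $z=x_l$ give
$$\sum_{j=l+1}^ne_j\le(1+32h^2)\Phi_l+2h^2\gamma_l\le P(n-l)e_l.$$
With $z=x^\star$ and $l=0$, they give $\sum_{j=1}^ne_j\le PD^2/(2h)$. Lemma 1 with $R=P$ and $\rho=0$ now yields $F_n\le P^2D^2n^{-1/P}/h$. Since $1/P\ge1-48h^2$, part (b) follows. ∎

We record a consequence for use in Appendix C.

**Lemma 2.** *Consider a $1$-smooth least-squares instance, a sequence of tours and either protocol, with $h\le1/8$. Adding a vector $\delta_k$ to the right side of (1) in each slot changes $x_n$ by at most $2\sum_k\|\delta_k\|$.*

*Proof:* By linearity, it suffices to consider one perturbation $\delta$ of the zero trajectory. For hovering, every step is a contraction.

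For UAV-AFL, the model at the end of the perturbed round is $\delta$, and each device holds either $0$ or $\delta$. Restart the proof of part (b) there, with $\gamma_0=\|\delta\|^2/h^2$. Then (7) with $z=0$ bounds the squared norm of the model at the end of every later round by $(1+4h)\|\delta\|^2$. ∎

## Appendix B: Proof of Proposition 2

*Step 1: The instance.* Put $\ell=\lfloor q/2\rfloor$, $H=\lambda\ell$ and $\omega=e^{2\pi\mathrm i/\ell}$. Then $\ell\ge H\ge(h-1)/2\ge20$.

The model consists of real coordinates $v_0,\dots,v_N$ and complex coordinates $\xi_1,\dots,\xi_N$. Put $w_j=v_{j-1}+\mathrm iv_j$ and $p_j=2^{j-N}p_N$. The integer $N$ and the small number $p_N$ are chosen in Step 5. Initially $v_0=1$ and all other coordinates vanish, so we take $D=1$.

There are two clusters $\sigma\in\{0,1\}$ of $\ell$ devices each. Device $m\in\{1,\dots,\ell\}$ in cluster $\sigma$ has loss
$$\frac12\sum_{j\equiv\sigma\ (\mathrm{mod}\ 2)}|r_j|^2,\qquad r_j=\sqrt{1-p_j}\,\xi_j+\sqrt{p_j}\,\omega^mw_j.$$
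If $q$ is odd, the remaining device has zero loss.

The terms of this sum involve disjoint coordinates, so the loss is half the squared distance to a subspace. A visit multiplies each of its residuals $r_j$ by $1-\lambda$ and makes the change
$$w_j\leftarrow w_j-\lambda\sqrt{p_j}\,\omega^{-m}r_j.\tag{8}$$
Every visit is a linear contraction.

*Step 2: Two visiting patterns.* Each tour serves cluster $0$ and then cluster $1$. Over a *double round*, meaning two consecutive tours, a cluster follows one of the patterns
$$\text{active: }1,\dots,\ell,1,\dots,\ell;\qquad\text{passive: }1,\dots,\ell,\ell,\dots,1.$$
In stage $j=1,\dots,N$, cluster $j\bmod2$ is active and the other is passive. Only three distinct tours occur.

Extend a pattern $m(k)$ with period $2\ell$. Let $\rho_k$ be the unique periodic solution of
$$\rho_{k+1}=(1-\lambda)\rho_k+\omega^{m(k+1)}-\omega^{m(k)},\tag{9}$$
and put $\Gamma=\lambda\sum_{k=1}^{2\ell}\omega^{-m(k)}\rho_k$. Each input in (9) has modulus at most $2\pi/\ell$, so $|\rho_k|\le2\pi/H$.

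The sequence $u_k=\rho_k-\omega^{m(k)}$ satisfies $u_{k+1}=u_k-\lambda\rho_k$. Summing the increments of $|u_k|^2$ over a period gives $\operatorname{Re}\sum_k\bar u_k\rho_k=\frac\lambda2\sum_k|\rho_k|^2$. Therefore
$$0\le\operatorname{Re}\Gamma=\lambda(1-\lambda/2)\sum_k|\rho_k|^2\le8\pi^2/H.\tag{10}$$

For the passive pattern, $\omega^{m(k+\ell)}=\omega\,\overline{\omega^{m(k)}}$. Uniqueness gives $\rho_{k+\ell}=\omega\bar\rho_k$, so $\Gamma$ is a real number $\alpha'$.

For the active pattern, $\rho_k=\omega^k(\omega-1)/(\omega-1+\lambda)$. Thus $\Gamma=\alpha+\mathrm i\beta$, where
$$\beta=\frac{2\ell\lambda^2\sin(2\pi/\ell)}{|\omega-1+\lambda|^2}\in[7,27].$$
Here we used $\ell\ge20$ and $|\omega-1|\le\pi\lambda/10$.

*Step 3: One double round.* Consider stage $j$. Let $V$ be a vector of $v$-coordinates supported on $\{j-1,j\}$, with $\|V\|\le1$. Define the model $\Psi_j(V)$ as follows. Its $v$-part is $V$. Each $\xi_i$ is chosen so that the residual $r_i$ for $m=1$ equals $\sqrt{p_i}\,w_i(V)\rho_1$, where $\rho$ belongs to the pattern of cluster $i\bmod2$. Then
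$$\|\Psi_j(V)-(V,0)\|=O(\sqrt{p_j}).\tag{11}$$

Run one double round from $\Psi_j(V)$. The norm of the model stays $O(1)$. Each of the four cluster passes extends the support by at most one index on either side. Thus only indices with $p_i=O(p_j)$ are involved.

For such an index $i$, let $r^{(k)}$ be its residual just before the $k$th visit to its cluster. These residuals satisfy
$$r^{(k+1)}=(1-\lambda)r^{(k)}+\sqrt{p_i}\,\big(\omega^{m(k+1)}-\omega^{m(k)}\big)w_i,\tag{12}$$
where $w_i$ has its current value. In addition, a pass through the other cluster that changes $w_i$ by $\delta$ adds a term of modulus $\sqrt{p_i}|\delta|$. There are two such passes.

For any recursion $r^{(k+1)}=(1-\lambda)r^{(k)}+b_k$, both $\max_k|r^{(k)}|$ and $\lambda\sum_k|r^{(k)}|$ are at most $|r^{(1)}|+\sum_k|b_k|$. We apply this fact twice.

First, it gives $\lambda\sum_k|r^{(k)}|=O(\sqrt{p_j})$. By (8), the $v$-coordinates move by $O(p_j)$ during the double round.

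Second, the initial value and inputs in (12) now differ from those of $\sqrt{p_i}\,w_i(V)\rho_k$ by $O(p_j^{3/2})$ in total. Hence
$$\lambda\sum_k\big|r^{(k)}-\sqrt{p_i}\,w_i(V)\rho_k\big|=O(p_j^{3/2}),$$
and the final residual for $m=1$ is $\sqrt{p_i}\,w_i(V)\rho_1+O(p_j^{3/2})$.

By (8), the visits to cluster $i\bmod 2$ change $w_i$ by $-p_i\Gamma w_i(V)+O(p_j^2)$. The neighboring indices $j\pm1$ are passive and have real $\Gamma$. To first order, they only damp $v_{j-1}$ and $v_j$. The double round therefore maps
$$\Psi_j(V)\ \longmapsto\ \Psi_j(e^{-p_jA_j}V)+O(p_j^{3/2}),\qquad A_j=\begin{pmatrix}d_1&-\beta\\ \beta&d_2\end{pmatrix}.\tag{13}$$
Here $d_1=\alpha+\alpha'/2$ and $d_2=\alpha+2\alpha'$. The $\alpha'$ term is omitted when the corresponding neighbor does not exist.

*Step 4: Transport along the chain.* By (10), $0\le d_1,d_2\le24\pi^2/H$ and $|d_1-d_2|<8$. The flow $\dot V=-A_jV$ thus turns in a fixed direction, with angular speed between $3$ and $31$. It carries the axis of $v_{j-1}$ to the axis of $v_j$ in a time $\tau_j\in[\pi/62,\pi/6]$, which does not depend on $p_N$. During this time, the norm is multiplied by at least $e^{-4\pi^3/H}\ge e^{-125/H}$.

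Put $T_j=\sum_{i\le j}\tau_i/p_i$, and end stage $j$ after $\lfloor T_j\rfloor$ double rounds in total. Errors add without amplification, because every visit is a contraction. In stage $j$, the errors from (13), from (11) and from rounding total $O(\sqrt{p_j})$.

Summing over the stages, the final model is within $O(\sqrt{p_N})$ of a vector on the axis of $v_N$ whose length is at least $e^{-125N/H}$. One further tour, needed when $n$ is odd, preserves this estimate by the first bound in Step 3.

*Step 5: Parameters.* Let $N$ be the largest integer with
$$C_12^Ne^{250N/H}\le n,$$
where $C_1$ is a large absolute constant. For $n\ge n_0$, we have $1\le N\le\log_2n$. Choose $p_N$ so that $T_N=\lfloor n/2\rfloor$. Then
$$p_N=\Theta(2^N/n)=\Theta(e^{-250N/H}/C_1),$$
with implied constants independent of $C_1$. For large $C_1$, Step 4 gives $|v_N|\ge\frac12e^{-125N/H}$ after $n$ tours.

Since $\sum_m\omega^m=0$, the average of $|r_N|^2$ over cluster $N\bmod2$ is at least $p_N|w_N|^2$. Therefore
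$$F(x_n)\ge\frac{\ell}{2q}\,p_Nv_N^2\ge ce^{-500N/H}\ge cn^{-C/h}.\qquad∎$$

## Appendix C: Proof of Proposition 3

Suppose first that $h\le1/\ln n$. Take $x_0=1$ and $f_m(x)=ax^2/2$ for all $m$, with $a=\min\{1,1/(2hn)\}$. By induction, the model stays in $[1/2,1]$ for $n$ rounds. Thus $F(x_n)\ge a/8$, which proves the claim because $n^{h^2}=O(1)$. From now on, assume $h>1/\ln n$.

*Step 1: The instance.* Let $\Lambda\ge4$ be a large absolute constant and $c_0\le1/64$ a small one. Both are fixed in Step 3. Put
$$H=c_0\min\{h,1\},\qquad N=\Big\lfloor\frac{\log_\Lambda n}{10}\Big\rfloor,\qquad N_0=\min\{N,\lceil H^{-3}\rceil\},$$
$$p_i=\frac{2\Lambda^{i-1}}{Hn}\quad(0\le i\le N),\qquad \bar p=\sum_ip_i=O(n^{-0.9}\ln n).$$
For $0\le b<N/N_0$, define the block
$$I_b=\{bN_0,\dots,\min\{(b+1)N_0,N\}\}.$$
Consecutive blocks share one index. Blocks whose labels $b$ have the same parity are disjoint. Let $\nu_i\in\{1,2\}$ be the number of blocks containing $i$.

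The model has real coordinates $v_0,\dots,v_N$ and one real coordinate $\xi_b$ per block. Initially $v_0=1$ and all other coordinates vanish, so we take $D=1$. Write $y_i=\sqrt{p_i}\,v_i$.

A *type* is a pair $\varepsilon=(\varepsilon^0,\varepsilon^1)$ of vectors in $\{\pm1\}^{N_0+1}$. We write $\mathbb E$ for the average over types. A device of type $\varepsilon$ has loss
$$\frac a2\sum_b\big(\xi_b+Z_b(\varepsilon)\big)^2,\qquad Z_b(\varepsilon)=\sum_{i\in I_b}\varepsilon^{\,b\bmod2}_{i-bN_0}\,y_i.$$

Put $q'=4\lfloor q/4\rfloor\ge q/2$, $B=4^{N_0}$ and $a=H/(\lambda q')$. There are $4B$ types, and each is assigned to $q'/4$ devices. Another $(q-q')B$ devices have zero loss and fill the last $q-q'$ slots of every tour. Thus $M=qB$ is bounded in terms of $q$ and $h$.

Each loss is smooth with constant $a(1+2\bar p)\le2a\le1$. Also $2a\lambda q\le4H\le1/8$, so Lemma 2 applies after rescaling. Orthogonality of the signs gives
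$$F\ge\frac{q'}q\cdot\frac a2\|y\|^2=\frac H{2h}\|y\|^2.\tag{14}$$

*Step 2: Tours and a reduced recursion.* We specify a tour by a parity $\sigma$, an index $j\in\{1,\dots,N_0\}$ and an odd function $\chi(\varepsilon^\sigma_0,\dots,\varepsilon^\sigma_{j-1})\in\{\pm1\}$. The values of $(\chi,\varepsilon_j^\sigma)$ divide the types into four equal classes. We serve them in the order
$$(+,-),\quad(+,+),\quad(-,+),\quad(-,-).$$
Each class occupies $q'/4$ consecutive slots. Each of these slots contains one device of every type in the class.

Freeze $v$ and fix a block. Let $\bar Z_k$ be the group average of $Z_b$ in slot $k$. When the tour is repeated, $\xi_b$ has a unique periodic orbit. The values $\zeta_k$ of $\xi_b$ at which the gradients are evaluated satisfy, with indices modulo $q'$,
$$
\begin{aligned}
\zeta_{k+1}&=\zeta_k-\tfrac H{q'}(\zeta_k+\bar Z_k)&&\text{for hovering},\\
\zeta_k&=\zeta_{k-1}-\tfrac H{q'}(\zeta_k+\bar Z_k)&&\text{for UAV-AFL}.
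\end{aligned}\tag{15}
$$
If $b\not\equiv\sigma$, every $\bar Z_k$ vanishes, and so does the orbit.

Suppose $b\equiv\sigma$. For the next calculation, restrict $y$ to this block and number its coordinates from $0$. A coordinate missing from a short last block is read as zero.

We have $|\bar Z_k|\le2\|y\|$ and $\sum_k\bar Z_k=0$. Each $\zeta_k$ is a convex combination of the values $-\bar Z_l$. Hence the orbit has total variation at most $4H\|y\|$. Summing (15) shows that it has mean zero, so $|\zeta_k|\le4H\|y\|$.

Let $\bar\zeta(\varepsilon)$ be the average of $\zeta_k$ over the slots of the class of $\varepsilon$, and put $u_i=-\mathbb E[\varepsilon_i^\sigma\bar\zeta]$. Bessel's inequality and independence give
$$\|u\|\le4H\|y\|,\qquad u_i=0\quad(i>j).\tag{16}$$

Put $\mu=\mathbb E[\chi Z_b]$. In the first two classes, $\bar Z_k=\mu\pm y_j$. In the last two, $\bar Z_k=-\mu\pm y_j$. Summing (15) over $q'/4$ consecutive steps gives, for the four class averages,
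$$\bar\zeta_2-\bar\zeta_1=-\tfrac H4\mu+O(H|y_j|+H^2\|y\|),$$
$$\bar\zeta_4-\bar\zeta_3=\tfrac H4\mu+O(H|y_j|+H^2\|y\|).$$
Since $u_j=-(\bar\zeta_2-\bar\zeta_1+\bar\zeta_3-\bar\zeta_4)/4$, we obtain
$$u_j=\tfrac H8\mu+O(H|y_j|+H^2\|y\|).\tag{17}$$

Return to global indices, and put $u_i=0$ outside the blocks of parity $\sigma$. Adding the gradient steps for $v$ over one tour, with these frozen residuals, defines the *reduced recursion*
$$y_i^+=y_i-Hp_i(\nu_iy_i-u_i).\tag{18}$$
By (16), it satisfies
$$\|v^+\|^2\le\|v\|^2-H\|y\|^2+9H^2\bar p\|y\|^2\le\|v\|^2.$$
Thus $\|v\|\le1$ along the reduced recursion.

*Step 3: Growth in the reduced recursion.* There are $N$ stages, each using one fixed tour. Stage $i\ge2$ lasts $n_i=\lceil1/(Hp_i)\rceil$ rounds. Stage $1$ lasts $n_1=n-\sum_{i\ge2}n_i\in[n/2,n]$ rounds. Hence $1\le Hp_in_i\le2$ for every stage.

In stage $bN_0+j$, where $1\le j\le N_0$, use parity $\sigma=b\bmod2$ and index $j$. Let $\chi$ be the sign of $Z_b$ at the start of that stage in the reduced recursion, with ties broken by $\varepsilon_0^\sigma$. By (16) and induction, $y_i$ is zero until stage $i$ begins. Thus $\chi$ has the required form.

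During the stages of block $b$, its coordinates evolve autonomously, because its neighboring blocks have the other parity. Use local indices again. Let $Y_j$ be the norm of $y$ on the block at the start of local stage $j$, and assume inductively that $Y_i\le2Y_j$ for $i\le j$.

By (16) and (18), the norm grows by a factor of at most $e^{8H}\le2$ within a stage. Up to the end of stage $j$, we therefore have
$$\|y\|\le4Y_j,\qquad\|u\|\le16HY_j,\qquad|y_i|\le16HY_j\quad(i\ge1).$$
The last bound holds because $y_i$ starts at zero and (18) averages it with $u_i/\nu_i$.

During stage $j$, it follows that $y_0$ moves by $O(\Lambda^{-j}Y_j)$. For $1\le i<j$, the coordinate $y_i$ moves by $O(\Lambda^{i-j}HY_j)$.

At the start of the stage, Hölder's inequality and $\mathbb EZ_b^4\le3Y_j^4$ give $\mu=\mathbb E|Z_b|\ge Y_j/\sqrt3$. For large $\Lambda$, we thus have $\mu\ge Y_j/2$ throughout the stage. For small $c_0$, (17) then gives $u_j\ge HY_j/20$. By (18) and the length of the stage, at its end
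$$y_j\ge HY_j/60.\tag{19}$$
Accounting for the movement of the earlier coordinates, we obtain
$$Y_{j+1}^2\ge Y_j^2\Big(1+\frac{H^2}{3600}-\frac{CH^2}{\Lambda}-C\Lambda^{-j}\Big),$$
where $C$ does not depend on $\Lambda$ or $c_0$.

Choose $\Lambda$ so large that $C/\Lambda\le1/7200$ and $\prod_{j\ge1}(1-C\Lambda^{-j})\ge1/4$. Then, for an absolute constant $c_1>0$,
$$Y_j\ge\tfrac12e^{c_1H^2(j-i)}Y_i\qquad(i\le j).\tag{20}$$
This closes the induction.

If another block follows, then $N_0=\lceil H^{-3}\rceil$. By (19) and (20), its initial coordinate is at least
$$\frac H{120}e^{c_1H^2(N_0-1)}Y_1\ge e^{c_1H^2N_0/2}Y_1,$$
provided $c_0$ is small. The first block starts with norm $\sqrt{p_0}$. Multiplying over the blocks, the reduced recursion ends with
$$\|y\|\ge\tfrac12\sqrt{p_0}\,e^{c_1H^2N/2}.\tag{21}$$

*Step 4: Comparison with the actual algorithm.* Define a reference trajectory as follows. In each round, compute the residuals with $v$ frozen at its reduced value. Let $\xi$ follow the periodic orbit (15), and let $v$ accumulate the resulting gradient steps. At the end of each round, this reference agrees with (18).

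Since $\|v\|\le1$ in the reduced recursion, each device's vector of residuals has norm $O(\sqrt{\bar p})$. Hence $v$ moves by $O(\bar p)$ per round. Such a movement changes the vector $(Z_b)_b$, and the periodic orbit of a fixed tour, by $O(\bar p^{3/2})$.

The reference therefore satisfies (1) up to additive errors. Their norms sum to $O(\bar p^{3/2})$ in a round that repeats the preceding tour. They sum to $O(\sqrt{\bar p})$ in each of the $N$ rounds that begin a stage. These estimates include the jumps of $\xi$ between orbits and, for UAV-AFL, the use of models from the preceding round.

By Lemma 2, the actual and reference models differ at the end by $O(n\bar p^{3/2}+N\sqrt{\bar p})$. Their $y$-vectors thus differ by
$$O(n\bar p^2+N\bar p)=O(n^{-0.8}\ln^2n).$$
Since $p_0\ge c/n$, this is less than half the right side of (21) for $n\ge n_0$. Now (14) gives
$$F(x_n)\ge c\,\frac{Hp_0}{h}\,e^{c_1H^2N}\ge\frac{c\,n^{-1+c\min\{h^2,1\}}}{h}.$$

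*Step 5: One device per slot.* Suppose that $M=q\ge n^2$. Form the same groups of $B'=4^{N_0}\le n^{0.1}$ devices, now with
$$q'=4\Big\lfloor\frac{M}{4B'}\Big\rfloor\ge n,\qquad a=\frac{H}{\lambda B'q'}.$$
The remaining devices, fewer than half of the total, have zero loss. Serve the devices of each group one after another.

The smoothness bounds, the conclusion of (14) and the reduced recursion are unchanged. In the reference trajectory, spread each group step over its $B'$ slots. This moves each evaluation point by $O(\sqrt{\bar p}/q')$. The additional errors over all rounds total $O(n\sqrt{\bar p}/q')=O(\sqrt{\bar p})$, so Step 4 applies unchanged. ∎

## References

[1] Z. Zhai, X. Yuan, X. Wang, and H. Yang, "UAV-enabled asynchronous federated learning," arXiv:2403.06653, 2024.

[2] X. Zhong, X. Yuan, H. Yang, and C. Zhong, "UAV-assisted hierarchical aggregation for over-the-air federated learning," in *Proc. IEEE GLOBECOM*, 2022.

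[3] X. Cai and J. Diakonikolas, "Last iterate convergence of incremental methods and applications in continual learning," arXiv:2403.06873, 2024.

[4] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," in *Proc. ICML*, 2024.

[5] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274, 2025.

[6] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469, 2026.

[7] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" in *Proc. COLT*, 2022.

[8] W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong, "Nearly optimal bounds for cyclic forgetting," in *Proc. NeurIPS*, 2023.

[9] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Applicable Analysis*, vol. 59, 1995.

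[10] E. Kopecká and V. Müller, "A product of three projections," *Studia Mathematica*, vol. 223, 2014.

[11] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, 2017.

[12] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[13] S. Pancharatnam, "Generalized theory of interference, and its applications," *Proceedings of the Indian Academy of Sciences A*, vol. 44, 1956.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952, Theorem 326.
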